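# Finite-Sample Inference For Least Squares With Discrete Noise: A Two-Sided Form of Chernoff's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for 2020 Census tabulations can be computed from the public noisy measurements by generalized least squares. These intervals are exact for Gaussian noise, but the actual noise is discrete, and with discrete noise their coverage can stay below the nominal level however many measurements there are. This paper shows that moving each endpoint outward by the largest absolute coefficient of the estimator restores validity, for every design, all noise scales, and every confidence level. For marginal tables measured on a hierarchy, it suffices to round the endpoints outward to integers.

These results follow from a general inequality. Let $T$ be any sum of independent random variables, each confined to an interval of length $h$, and let $e^{-I(x)}$ be its Chernoff bound at a point $x\ge E(T)$. Then
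$$P(T\ge x+h)\;\le\;1-\Phi\big(\sqrt{2I(x)}\big)\;\le\;P(T>x-h).$$
There is no error term, and the statement fails for any smaller shift. This extends the Zubkov–Serov inequality from the binomial distribution to all sums of independent bounded random variables. It also yields a version of Tusnády's inequality for all such sums.

## 1. Introduction

The noisy measurements underlying the two main 2020 Census data products have the form
$$\boldsymbol y=S\boldsymbol\beta+\boldsymbol u, \tag{1}$$
where $\boldsymbol\beta\in\mathbb N^N$ is the confidential histogram, $S\in\mathbb R^{M\times N}$ is known, and the elements of $\boldsymbol u$ are independent. Cumings-Menon and Zhuravlev (2024) use the geographic hierarchy to compute the generalized least squares (GLS) estimate $\tilde\theta$ of a tabulation $\theta$ and its standard error $s$, even though $M$ and $N$ exceed ten billion. Their goal is the confidence interval (CI)
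$$\tilde\theta\pm z_\alpha s,\qquad z_\alpha=\Phi^{-1}(1-\alpha/2). \tag{2}$$

They prove that (2) is valid when $\boldsymbol u$ is Gaussian. For the discrete Gaussian noise that was actually used, they rely on a numerical experiment and on the central limit theorem. That theorem requires that no single measurement dominate the estimate, which a large $M$ does not ensure.

**Example 1.** Consider a root vertex with $k$ leaves. Each vertex has one count, measured with discrete Gaussian noise of parameter $\sigma^2=1$. If $u_0$ is the noise at the root, the error of the GLS estimate for the first leaf is
$$u_1+\frac{u_0-u_1-\dots-u_k}{k+1}.$$
As $k\to\infty$, the second term vanishes in probability and $s\to1$. The coverage of the nominal 95% interval therefore converges to $P(|u_1|\le1)\approx0.883$. ∎

The standard rigorous substitute for (2) is the Chernoff bound. It replaces $1.96$ by $\sqrt{2\log 40}\approx2.72$, making every 95% interval 39% longer. We show that a small additive correction is enough. If $\tilde\theta=\sum_i a_iy_i$, the correction is $\max_i|a_i|$, no matter how many measurements contribute. To obtain it, we prove that the Chernoff exponent of a sum of independent bounded variables locates every quantile of the sum to within the range of a single summand.

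The results are stated in Section 1.5 and proved in the appendices. Section 2 outlines the main argument, Section 3 describes the resulting CIs, Section 4 relates the inequality to classical ones, and Section 5 concludes.

### 1.1 Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For a random variable $T$ whose moment generating function is finite everywhere, let
$$K(\lambda)=\log E(e^{\lambda T}),\qquad I(x)=\sup_{\lambda\in\mathbb R}\{\lambda x-K(\lambda)\},\qquad r(x)=\operatorname{sign}(x-E(T))\sqrt{2I(x)}.$$
The *signed root* $r(x)$ takes values in $[-\infty,\infty]$. Chernoff's bound states that $P(T\ge x)\le e^{-r(x)^2/2}$ for $x\ge E(T)$.

For $h>0$, we say that $T$ has *step at most $h$* if there are random variables $T_n$ such that

- each $T_n$ is a finite sum of independent random variables, each confined to an interval of length $h$, and
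- $E(e^{\lambda T_n})\to E(e^{\lambda T})<\infty$ for every real $\lambda$.

Besides the finite sums themselves, this class contains the Poisson distributions, with $h=1$. If the $u_i$ are independent with steps at most $b_i$, then $\sum_i a_iu_i$ has step at most $\max_i|a_i|b_i$.

### 1.2 The Decennial Census Setting

The discrete Gaussian distribution with parameter $\sigma^2$ gives each integer $j$ a probability proportional to $e^{-j^2/(2\sigma^2)}$ (Canonne et al., 2020). We allow $\sigma=0$ for quantities published without noise. Although this distribution is unbounded, it has step at most 1 (Lemma 6).

Geographic units form a rooted tree $\mathcal G$. Each vertex $v$ has a histogram $\boldsymbol\beta(v)$, which for a parent vertex is the sum of those of its children. Its measurements are $\boldsymbol y(v)=S(v)\boldsymbol\beta(v)+\boldsymbol u(v)$, where $S(v)$ has full column rank. A tabulation is $\theta=\sum_{v\in H}\boldsymbol q^\top\boldsymbol\beta(v)$ for some set of leaves $H$.

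We define GLS using the parameters $\sigma_i^2$ as variances. When $\sigma_i\ge1$, these agree with the true variances up to a relative error of $2.2\cdot10^{-7}$, again by Lemma 6.

### 1.3 Previous Literature

Least squares estimation on a tree of noisy counts goes back to Hay et al. (2010). It was brought to census scale by Cumings-Menon and Zhuravlev (2024) and Ghazi et al. (2026). Awan et al. (2024) give CIs that are valid for arbitrary noise distributions, at the cost of rerunning the estimator on simulated noise. Su et al. (2026) evaluate tails of sums of discrete Gaussians by numerical quadrature, for privacy accounting. Canonne et al. (2020) give a sub-Gaussian bound, and they show that the tail of a *single* discrete Gaussian is dominated by a Gaussian tail shifted by one. Applying such a comparison term by term accumulates a shift of order $\sum_i|a_i|$.

The closest predecessor of our main inequality is due to Zubkov and Serov (2013), who build on Alfers and Dinges (1984). They prove it for the binomial distribution, and Harremoës (2016) treats several other one-parameter families. These proofs use explicit formulas for the distribution in question.

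For general sums, the signed root appears in asymptotic approximations (Lugannani and Rice, 1980; Györfi et al., 2012). The nonasymptotic results that we know of have one of the following limitations.

- Talagrand (1995) and Fan et al. (2015) identify the factor missing from Chernoff's bound, up to an error term. Its relative size is small only when the variance is large and the deviation is small compared with the variance.
- Bentkus (2004) and Bentkus and Dzindzalieta (2015) give one-sided comparisons with binomial or Gaussian tails that lose a multiplicative constant.
- Austern and Mackey (2022) obtain asymptotically exact bounds that carry the error terms of a normal approximation.
- Tusnády's quantile inequality (see Bretagnolle and Massart, 1989) has explicit constants and no range restriction, but it concerns the symmetric binomial distribution. The general versions surveyed by Mason and Zhou (2012) hold on a restricted range.

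Our proof borrows three ideas. Differentiating both sides in a parameter of the distribution is the method of Alfers and Dinges and of Zubkov and Serov. Optimizing over the laws of the summands goes back at least to Hoeffding (1956). The leave-one-out covariance identity is familiar from Stein's method (Goldstein and Reinert, 1997). The new step is to use the optimality conditions of a hypothetical worst counterexample in place of an explicit formula.

### 1.4 Assumptions

Theorems 1 and 2 need none of the following assumptions. Theorem 3 uses the first two, and Theorem 4 uses all four.

**(i)** The errors $u_i$ in (1) are independent discrete Gaussians with known parameters $\sigma_i^2$.

**(ii)** The estimator is $\tilde\theta=\boldsymbol a^\top\boldsymbol y$, where $\boldsymbol a$ is nonrandom and $\boldsymbol a^\top S\boldsymbol\beta=\theta$ for every $\boldsymbol\beta$. We write
$$s^2=\sum_i a_i^2\sigma_i^2,\qquad h=\max\{|a_i|:\sigma_i>0\},$$
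and we suppose that $s>0$.

**(iii)** Each $\boldsymbol\beta(v)$ is a contingency table on a common set of attributes. Each vertex measures a collection of complete marginals of its table, including the table itself. The noise parameter is positive and depends only on the vertex and the marginal.

**(iv)** The query $\boldsymbol q$ is the indicator of a product set $\prod_jB_j$, where $B_j$ contains either all levels of attribute $j$ or at most half of them.

Assumption (iv) covers the total population and every cell of every marginal.

### 1.5 Main Results

The first result is the basis of the others. It is proved in Appendix A.

**Theorem 1.** *If $T$ has step at most $h$, then for every real $x$,*
$$P(T\ge x+h)\;\le\;\bar\Phi(r(x))\;\le\;P(T>x-h). \tag{3}$$
*For any $c<1$, each of the two inequalities fails for some $T$ and $x$ if $h$ is replaced by $ch$.*

The summands need not be identically distributed, symmetric, or lattice valued, and their number and total variance are arbitrary. The next result, proved in Appendix B, needs only the first two moments of $T$.

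**Theorem 2.** *Suppose $T$ has step at most $h$, and let $Q(p)=\inf\{t:P(T\le t)\ge p\}$. Then for every real $z$,*
$$\Big|Q(\Phi(z))-E(T)-z\sqrt{\operatorname{Var}(T)}\Big|\le h\left(1+\frac{z^2}{4}\right).$$
*The coefficient $1/4$ cannot be reduced.*

The third result, proved in Appendix C, removes the normality assumption from the finite-sample guarantee for (2).

**Theorem 3.** *Suppose Assumptions (i) and (ii) hold, and let $\alpha\in(0,1)$.*

*(a) For every $z\ge0$,*
$$P(\tilde\theta-\theta\ge zs+h)=P(\tilde\theta-\theta\le-zs-h)\le\bar\Phi(z).$$
*In particular, the open interval $\tilde\theta\pm(z_\alpha s+h)$ has coverage at least $1-\alpha$.*

*(b) Suppose every positive $\sigma_i$ is at least 1. If an interval $\tilde\theta\pm d$ with nonrandom $d$ has coverage at least $1-\alpha$, then $d\ge(1-2\cdot10^{-7})z_\alpha s-h$.*

*(c) Part (a) is false if $h$ is replaced by $ch$ with $c<1/2$.*

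The last result, proved in Appendix D, bounds the correction for hierarchical data.

**Theorem 4.** *Suppose Assumptions (i)–(iv) hold and $\tilde\theta$ is the GLS estimator. Then $h\le1$ for every tree and every set of leaves $H$. Consequently,*
$$P\Big(\lfloor\tilde\theta-z_\alpha s\rfloor\le\theta\le\lceil\tilde\theta+z_\alpha s\rceil\Big)\ge1-\alpha .$$

## 2. The Extremal Argument

This section outlines the proof of the left inequality in (3), with $h=1$. Fix $x$ and a finite set of possible values for each summand. If the inequality can fail, then some choice of laws for the summands maximizes
$$P(T\ge x+1)-\bar\Phi(r(x)),$$
and the maximum is positive. We perturb this maximizer in two ways.

First, we change the law of a single summand $X_i$. The first derivative must vanish, and this determines $P(T\ge x+1\mid X_i=t)$ up to an additive constant: it is an explicit exponential function of $t$. In general this conditional probability is as hard to compute as the tail itself, but at a maximizer it is known.

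Second, we apply the same exponential tilt to all summands. The second derivative of the tail probability is a sum over $i$ of terms supported on the event that resampling $X_i$ moves $T$ across the threshold. The first perturbation supplies the probabilities of these events. The resulting bound shows that the second derivative of the objective is strictly positive, which is impossible at a maximum.

## 3. Confidence Interval Estimation

The following procedure uses the two-pass algorithm of Cumings-Menon and Zhuravlev (2024), which they prove returns the GLS estimator. Here $\Sigma(v)$ is the diagonal matrix of noise parameters at vertex $v$, assumed positive.

> **Algorithm 1.** *Returns a CI for $\theta=\sum_{v\in H}\boldsymbol q^\top\boldsymbol\beta(v)$ with coverage at least $1-\alpha$.*
>
> 1. Compute $\tilde\theta$ and $s$ as in Cumings-Menon and Zhuravlev (2024).
> 2. If Assumptions (iii) and (iv) hold, return $\big[\lfloor\tilde\theta-z_\alpha s\rfloor,\lceil\tilde\theta+z_\alpha s\rceil\big]$.
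> 3. Otherwise, set $\boldsymbol y^\circ(v)=S(v)\big(S(v)^\top\Sigma(v)^{-1}S(v)\big)^{-1}\boldsymbol q$ for $v\in H$, and $\boldsymbol y^\circ(v)=\boldsymbol 0$ at all other vertices.
> 4. Run the two-pass algorithm on $\boldsymbol y^\circ$ to obtain $\{\tilde{\boldsymbol\beta}^\circ(v)\}_{v\in\mathcal G}$.
> 5. Set $h=\max_v\|\Sigma(v)^{-1}S(v)\tilde{\boldsymbol\beta}^\circ(v)\|_\infty$ and return $\tilde\theta\pm(z_\alpha s+h)$.

To check step 5, write $\theta=\boldsymbol w^\top\boldsymbol\beta$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. Step 3 ensures that $S^\top\Sigma^{-1}\boldsymbol y^\circ=\boldsymbol w$. Hence
$$\Sigma^{-1}S\tilde{\boldsymbol\beta}^\circ=\Sigma^{-1}S(S^\top\Sigma^{-1}S)^{-1}\boldsymbol w,$$
which is the GLS coefficient vector $\boldsymbol a$.

For a sense of scale, take $s=100$, close to the standard errors for block group totals in their numerical experiment, and take $h=1$. At the 95% level, the uncorrected half-width is $196.0$, the Chernoff half-width is $271.6$, and ours is $197.0$.

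### 3.1 Other Estimators and Noise Distributions

Theorem 3 holds for every linear unbiased estimator. It therefore applies when estimates from two geographic hierarchies are combined, or when exact constraints are entered as measurements, as in the data product described by Cumings-Menon and Zhuravlev. Those features fall outside Assumption (iii), as do grouped attribute levels, so $h$ must then be computed. We have not computed it for the production data.

Suppose instead that the $u_i$ are independent and mean zero, with steps at most $b_i$, and that only their variances are known. Let $s$ be the standard deviation of $\tilde\theta$ and let $h=\max_i|a_i|b_i$. Inequality (14) in Appendix B shows that the closed interval
$$\tilde\theta\pm\big(z_\alpha s+h(1+z_\alpha^2/4)\big)$$
is valid. This covers binomial noise, Skellam noise, and any bounded noise.

## 4. Comparison with Zubkov and Serov (2013)

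If $T$ is binomial with parameters $k$ and $p$, then $I(kt)=k\,\mathrm{kl}(t,p)$, where
$$\mathrm{kl}(t,p)=t\log\frac tp+(1-t)\log\frac{1-t}{1-p}.$$
Taking $x=j$ and $x=j+1$ in (3), for an integer $j$, gives
$$\Phi(r(j))\le P(T\le j)\le\Phi(r(j+1)).$$
This is the inequality of Zubkov and Serov. Because Theorem 1 holds for all summands, it also converts any bound proved by Chernoff's method into a Gaussian tail bound.

**Corollary 1.** *If $T$ has step at most $h$, $x\ge E(T)$, and $0\le J\le I(x)$, then $P(T\ge x+h)\le\bar\Phi(\sqrt{2J})$.*

*Proof.* We have $r(x)\ge\sqrt{2J}$, and $\bar\Phi$ is decreasing. ∎

For example, let $T$ be a sum of $k$ independent $[0,1]$-valued variables with $E(T)=kp$. Hoeffding (1963) shows that $I(kt)\ge k\,\mathrm{kl}(t,p)$ for $p\le t\le 1$, so
$$P(T\ge kt+1)\le\bar\Phi\big(\sqrt{2k\,\mathrm{kl}(t,p)}\big).$$
Similarly, for independent uniform signs $\varepsilon_i$, any $\boldsymbol a\neq\boldsymbol 0$, and $z\ge0$,
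$$P\Big(\sum_i a_i\varepsilon_i\ge z\|\boldsymbol a\|_2+2\|\boldsymbol a\|_\infty\Big)\le\bar\Phi(z).$$

## 5. Conclusion

For sums of independent bounded random variables, the Chernoff exponent determines every quantile to within one step. As a result, normal-theory intervals for linear estimates based on discrete Gaussian measurements become valid in finite samples after an explicit additive correction. For hierarchical marginal tables, the correction amounts to outward rounding.

Two questions remain open. The shift in Theorem 1 is optimal over its full class, but for discrete Gaussians we have only placed the best correction between $h/2$ and $h$. We conjecture that it is $h/2$, which would justify rounding to the nearest integer. Also, Laplace and geometric noise do not have finite step, and our results do not cover them.

## Appendix A. Proof of the Two-Sided Inequality

### A.1 Additional Notation

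By rescaling, we take $h=1$. Let $t_-$ and $t_+$ be the essential infimum and supremum of $T$. If $T$ is not constant, then $K''>0$ and $K'$ maps $\mathbb R$ onto $(t_-,t_+)$. For $x$ in this interval, let $\delta$ be the solution of $K'(\delta)=x$. Then
$$I(x)=\delta x-K(\delta)=\int_0^\delta\lambda K''(\lambda)\,d\lambda,\qquad r(x)=\delta\left(2\int_0^1tK''(t\delta)\,dt\right)^{1/2}. \tag{4}$$
The numbers $\delta$, $r(x)$, and $x-E(T)$ have the same sign.

### A.2 Preliminary Results

**Lemma 1.** *Suppose $T$ has step at most 1. The approximating sums $T_n$ can be chosen so that each summand takes finitely many values. They converge to $T$ in distribution, and their cumulant generating functions converge to $K$ locally uniformly, together with all derivatives. Also, $|K'''|\le K''$.*

*Proof.* Round each summand of $T_n$ to a fine grid within its interval, so that $T_n$ changes by at most $1/n$. This does not affect the limit of the moment generating functions.

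These functions are entire, and on $|\zeta|\le R$ they are bounded by $E(e^{RT_n})+E(e^{-RT_n})$. By Vitali's theorem they converge locally uniformly on $\mathbb C$, which gives both convergence claims.

Under any exponential tilt of $T_n$, the summands remain independent, and each stays within 1 of its mean. The third central moment of each summand is therefore at most its variance in absolute value. Summing and passing to the limit gives $|K'''|\le K''$. ∎

The next lemma disposes of the values of $x$ for which $\delta$ is undefined.

**Lemma 2.** *If $x\notin(t_-,t_+)$, then $P(T\ge x+1)\le\bar\Phi(r(x))$.*

*Proof.* If $x\ge t_+$, the left side is zero. If $x<t_-$, then $r(x)=-\infty$ and the right side is one. If $x=t_-<t_+$, then $r(x)\le0$ and
$$\Phi(r(x))\le e^{-I(x)}=\inf_\lambda E\big(e^{\lambda(T-x)}\big)=P(T=x)\le P(T<x+1).\qquad∎$$

**Lemma 3.** *Suppose $T$ has step at most 1 and mean zero, and let $x\in(t_-,t_+)$ be nonzero. Then*
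$$\frac{x}{r(x)^2}<\frac1{1-e^{-\delta}}.$$

*Proof.* We have $x=\int_0^\delta K''(\lambda)\,d\lambda$. By (4), $r(x)^2/(2x)$ is the mean of the probability density proportional to $K''(\lambda)$ on the segment between $0$ and $\delta$.

By Lemma 1, $e^\lambda K''(\lambda)$ is nondecreasing. This mean is therefore at least the mean of the density proportional to $e^{-\lambda}$ on the same segment, which equals $1-\delta/(e^\delta-1)$. Thus
$$\frac{r(x)^2}{x}-(1-e^{-\delta})\ \ge\ 1+e^{-\delta}-\frac{2\delta}{e^\delta-1}=\frac{2(\sinh\delta-\delta)}{e^\delta-1}>0 .$$
Since $r(x)^2/x$ and $1-e^{-\delta}$ have the same sign, taking reciprocals reverses the inequality. ∎

If $X'$ is an independent copy of $X$, symmetry gives
$$\operatorname{Cov}(f(X),g(X))=E\big[(f(X)-f(X'))(g(X)-g(X'))\mathbf 1\{X>X'\}\big]. \tag{5}$$

**Lemma 4.** *Let $X$ have mean zero and lie in an interval of length 1. Let $X'$ be an independent copy, and let $D=\max(X-X',0)$. For every real $\delta$,*
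$$E\big[D(e^{\delta X}-e^{\delta X'})\big]=E(Xe^{\delta X})\le(e^\delta-1)E(D^2e^{\delta X'}), \tag{6}$$
$$E\big[DX'(e^{\delta X}-e^{\delta X'})\big]=E(D^2e^{\delta X'})-E(X^2)E(e^{\delta X}), \tag{7}$$
$$E\big[D^2(1+X')\big]\ge\tfrac12\big(E(X^2)+E(X^3)\big). \tag{8}$$

*Proof.* The equality in (6) is an instance of (5). Its left side equals $E[De^{\delta X'}(e^{\delta D}-1)]$. Since $0\le D\le1$, convexity gives $e^{\delta D}-1\le D(e^\delta-1)$, which proves the inequality.

For (7), note that
$$DX'(e^{\delta X}-e^{\delta X'})-D^2e^{\delta X'}=D\,(X'e^{\delta X}-Xe^{\delta X'}).$$
The function $(X-X')(X'e^{\delta X}-Xe^{\delta X'})$ is symmetric in $X$ and $X'$. The expectation of the right side is therefore
$$\tfrac12E\big[XX'(e^{\delta X}+e^{\delta X'})-X^2e^{\delta X'}-X'^2e^{\delta X}\big]=-E(X^2)E(e^{\delta X}),$$
where we used $E(X)=0$.

For (8), the bound $X-X'\le1$ gives $1+X'\ge(1+X+X')/2$. By (5), $E(D^2)=E(X^2)$ and $E[D^2(X+X')]=\operatorname{Cov}(X,X^2)=E(X^3)$. ∎

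### A.3 Summands with Finitely Many Values

The next lemma carries out the argument outlined in Section 2.

**Lemma 5.** *Let $T=X_1+\dots+X_k$, where the $X_i$ are independent and each takes finitely many values in an interval of length 1. Then $P(T\ge x+1)\le\bar\Phi(r(x))$ for every real $x$.*

*Proof.* Fix $x$ and the finite sets of allowed values. Regard
$$\Delta=P(T\ge x+1)-\bar\Phi(r(x))$$
as a function of the $k$ mass functions, which range over a compact product of simplices.

*Step 1: A maximizer exists.* The quantity
$$e^{-I(x)}=\inf_\lambda\sum_tP(T=t)e^{\lambda(t-x)}$$
is an infimum of continuous functions of the mass functions, so it is upper semicontinuous. It is also lower semicontinuous. Indeed, along a convergent sequence of mass functions, each of the finitely many probabilities $P(T=t)$ is eventually at least $1-\epsilon$ times its limit, for any $\epsilon>0$.

The sign of $x-E(T)$ is locally constant except where $x=E(T)$, and there $I(x)=0$. Hence $\Delta$ is continuous and attains its maximum.

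Suppose the maximum is positive, and let the $X_i$ have maximizing laws. By Lemma 2, $x\in(t_-,t_+)$. Translating the summands and $x$, we may assume that $E(X_i)=0$ for every $i$. Write
$$r=r(x),\quad V=\operatorname{Var}(T)>0,\quad m_i=E(e^{\delta X_i}),\quad W_i=T-X_i,\quad F_i(t)=P(W_i+t\ge x+1).$$
The perturbations below do not change the supports of the $X_i$. By the implicit function theorem and (4), both $\delta$ and $r$ vary smoothly along them, including at $\delta=0$.

*Step 2: The first-order condition.* Let $g$ satisfy $E(g(X_i))=0$, and multiply the mass function of $X_i$ by $1+\epsilon g$, with $|\epsilon|$ small. Using a dot for the derivative at $\epsilon=0$, we have
$$0=\dot\Delta=E[g(X_i)F_i(X_i)]+\phi(r)\,\dot r .$$

If $\delta\ne0$, differentiating $r^2/2=\delta x-K(\delta)$ and using $K'(\delta)=x$ gives
$$r\dot r=-E[g(X_i)e^{\delta X_i}]/m_i.$$
If $\delta=0$, differentiating $K'(\delta)=x$ gives $V\dot\delta=-E[g(X_i)X_i]$, and (4) gives $\dot r=\sqrt V\,\dot\delta$.

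Since $g$ is an arbitrary mean-zero function, for all $t,t'$ in the support of $X_i$ we obtain
$$F_i(t)-F_i(t')=\begin{cases}\dfrac{\phi(r)}{r}\cdot\dfrac{e^{\delta t}-e^{\delta t'}}{m_i}&\text{if }\delta\ne0,\\[3mm] \dfrac{\phi(0)}{\sqrt V}\,(t-t')&\text{if }\delta=0.\end{cases} \tag{9}$$

*Step 3: The second-order condition.* Multiply every mass function by $e^{\lambda t}$ and normalize. The tail probability becomes
$$G(\lambda)=E\big[e^{\lambda T-K(\lambda)}\mathbf 1\{T\ge x+1\}\big].$$
The signed root becomes a number $r_\lambda$ that has the sign of $\delta-\lambda$ and satisfies
$$r_\lambda^2/2=I(x)-\lambda x+K(\lambda). \tag{10}$$
Let $\Psi(\lambda)=\bar\Phi(r_\lambda)$. Maximality requires
$$G''(0)\le\Psi''(0). \tag{11}$$

Differentiating gives $G''(0)=E[(T^2-V)\mathbf 1\{T\ge x+1\}]$, and
$$T^2-V=\sum_i\big(X_iW_i+X_i^2-E(X_i^2)\big).$$
The $i$th term has conditional mean zero given $W_i$. Let $X_i'$ be a copy of $X_i$ independent of all the summands, and let $D_i=\max(X_i-X_i',0)$. Applying (5) conditionally on $W_i$ gives
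$$G''(0)=\sum_iE\Big[D_i\,(W_i+X_i+X_i')\,\mathbf 1\{W_i+X_i'<x+1\le W_i+X_i\}\Big].$$
On the indicated event, $W_i+X_i\ge x+1$. Using this bound and then integrating out $W_i$, we obtain
$$G''(0)\ge\sum_iE\Big[D_i\,(x+1+X_i')\big(F_i(X_i)-F_i(X_i')\big)\Big]. \tag{12}$$

*Step 4: Contradiction when $\delta\ne0$.* Let $C=\sum_iE(D_i^2e^{\delta X_i'})/m_i$, and note that
$$\sum_iE(X_ie^{\delta X_i})/m_i=K'(\delta)=x.$$
Substituting (9) into (12), and using (7) and the equality in (6), gives
$$G''(0)\ge\frac{\phi(r)}r\big((x+1)x+C-V\big).$$

Differentiating (10) at $\lambda=0$ gives $r\,r_0'=-x$ and $(r_0')^2+r\,r_0''=V$. Therefore
$$\Psi''(0)=\phi(r)\big(r\,(r_0')^2-r_0''\big)=\frac{\phi(r)}r\Big(x^2+\frac{x^2}{r^2}-V\Big).$$
Subtracting,
$$G''(0)-\Psi''(0)\ge\phi(r)\,\frac xr\,\Big(1+\frac Cx-\frac x{r^2}\Big). \tag{13}$$

The inequality in (6) gives $x\le(e^\delta-1)C$. Dividing by the positive number $x(e^\delta-1)$ yields $C/x\ge1/(e^\delta-1)$. By Lemma 3,
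$$1+\frac Cx\ \ge\ \frac1{1-e^{-\delta}}\ >\ \frac x{r^2}.$$
Since $x/r>0$, the right side of (13) is positive. This contradicts (11).

*Step 5: Contradiction when $\delta=0$.* In this case $x=0$. Equations (9), (12), and (8) give
$$G''(0)\ge\frac{\phi(0)}{\sqrt V}\cdot\frac{V+K'''(0)}2 .$$
By (10), $r_\lambda^2=2K(\lambda)$, so
$$r_\lambda=-\sqrt V\lambda-\frac{K'''(0)}{6\sqrt V}\lambda^2+O(\lambda^3),\qquad\Psi''(0)=\frac{\phi(0)}{\sqrt V}\cdot\frac{K'''(0)}3 .$$
Lemma 1 gives $K'''(0)\ge-V$. Hence $G''(0)-\Psi''(0)\ge\phi(0)\sqrt V/3>0$, which again contradicts (11).

The maximum of $\Delta$ is therefore at most zero. ∎

### A.4 The General Case

*Proof of Theorem 1.* We first prove the left inequality. By Lemma 2, we may assume that $x\in(t_-,t_+)$. Take $T_n$ as in Lemma 1, with signed roots $r_n$, and let $x'\in(t_-,x)$.

Since $K'$ is strictly increasing and $K_n'\to K'$, the equation $K_n'(\delta_n)=x'$ has a solution for large $n$, and $\delta_n$ converges to the solution for $K$. By (4), $r_n(x')\to r(x')$. Convergence in distribution and Lemma 5 give
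$$P(T\ge x+1)\le P(T>x'+1)\le\liminf_nP(T_n>x'+1)\le\bar\Phi(r(x')).$$
Letting $x'\uparrow x$ proves the left inequality.

Applying it to $-T$ at the point $-x$ gives $P(T\le x-1)\le\Phi(r(x))$, which is the right inequality.

For sharpness, it suffices to consider $0<c<1$. Let $T$ equal $0$ with probability $\epsilon$ and $1$ otherwise, and let $x=1-c$. As $\epsilon\to0$, we have $r(x)<0$ and $I(x)=c\log(1/\epsilon)+O(1)$. Thus $\Phi(r(x))=\epsilon^{c+o(1)}$, and for small $\epsilon$,
$$P(T\ge x+c)=1-\epsilon>\bar\Phi(r(x)).$$
Replacing $T$ by $-T$ and $x$ by $-x$ gives a counterexample for the right inequality. ∎

## Appendix B. Quantile Bounds from the Variance

*Proof of Theorem 2.* Assume that $h=1$, $E(T)=0$, and $V=\operatorname{Var}(T)>0$, since the case $V=0$ is trivial. The bound $|K'''|\le K''$ implies
$$K''(\lambda)\ge Ve^{-|\lambda|},\qquad|K''(\lambda)-V|\le|K'(\lambda)| .$$
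The first inequality shows that $(-V,V)\subseteq(t_-,t_+)$. Since $I''(x)=1/K''(\delta)$, the second shows that $|1/I''(x)-V|\le|x|$.

For $x>-V$, let $J(x)=2(\sqrt{V+x}-\sqrt V)^2$, so that $J''(x)=\sqrt V\,(V+x)^{-3/2}$. Both $I$ and $J$ vanish at zero together with their first derivatives. Moreover,
$$I''(x)\ge\frac1{V+x}\ge J''(x)\quad(0\le x<t_+),\qquad I''(x)\le\frac1{V+x}\le J''(x)\quad(-V<x\le0).$$
Hence $I\ge J$ on $[0,t_+)$ and $I\le J$ on $(-V,0]$. The first bound extends to $x\ge t_+$, because $I$ is nondecreasing on $[0,\infty)$ and infinite beyond $t_+$. We conclude that
$$r(x)\ge2\big(\sqrt{V+x}-\sqrt V\big)\qquad\text{for all }x>-V.$$

For $z>-2\sqrt V$, take $x=z\sqrt V+z^2/4$. Then $r(x)\ge z$, and Theorem 1 gives
$$P\big(T>z\sqrt V+z^2/4+1\big)\le\bar\Phi(z). \tag{14}$$
Letting $z\downarrow-2\sqrt V$ gives $P(T>1-V)\le\bar\Phi(-2\sqrt V)$. Since $z\sqrt V+z^2/4\ge-V$ for all $z$, inequality (14) holds for $z\le-2\sqrt V$ as well. This proves the upper bound on $Q(\Phi(z))$.

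Applying (14) to $-T$ at $-z'$ gives $P(T<z'\sqrt V-z'^2/4-1)\le\Phi(z')$. For every $z'<z$, it follows that
$$Q(\Phi(z))\ge z'\sqrt V-z'^2/4-1.$$
Letting $z'\uparrow z$ proves the lower bound.

For sharpness, let $T$ be Poisson with mean $V$, and let $z=-2\sqrt V$. Since $Q\ge0$, the left side of the inequality in the theorem is at least $V=z^2/4$. As $V$ can be arbitrarily large, no smaller coefficient of $z^2$ is possible. ∎

## Appendix C. Finite-Sample Validity Under Discrete Gaussian Noise

The first two parts of the next lemma are known; see Kemp (1997) and Canonne et al. (2020), respectively. We include their short proofs.

**Lemma 6.** *Let $u$ be a discrete Gaussian with parameter $\sigma^2>0$ and cumulant generating function $K_u$.*

*(a) $u$ has step at most 1.*

*(b) $K_u(\lambda)\le\sigma^2\lambda^2/2$ for all $\lambda$.*

*(c) If $\sigma\ge1$, then $K_u(\lambda)\ge(1-2.2\cdot10^{-7})\,\sigma^2\lambda^2/2$ for all $\lambda$.*

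*Proof.* Let $\xi=e^{-1/(2\sigma^2)}$. Jacobi's triple product identity states that
$$\sum_{j\in\mathbb Z}\xi^{j^2}e^{\lambda j}=\prod_{j\ge1}(1-\xi^{2j})(1+\xi^{2j-1}e^\lambda)(1+\xi^{2j-1}e^{-\lambda}).$$
Dividing by the value at $\lambda=0$ gives
$$E(e^{\lambda u})=\prod_{j\ge1}\frac{1+\xi^{2j-1}e^\lambda}{1+\xi^{2j-1}}\cdot\frac{1+\xi^{2j-1}e^{-\lambda}}{1+\xi^{2j-1}} .$$
Each fraction is the moment generating function of a variable with values in $\{0,1\}$ or $\{-1,0\}$. This proves (a).

Let $\eta=e^{-2\pi^2\sigma^2}$ and $\Theta(\mu)=1+2\sum_{j\ge1}\eta^{j^2}\cos(2\pi j\mu)$. Completing the square and applying Poisson summation gives
$$K_u(\lambda)=\frac{\sigma^2\lambda^2}2+\log\frac{\Theta(\sigma^2\lambda)}{\Theta(0)} .$$
Since $\Theta(\mu)\le\Theta(0)$, part (b) follows.

If $\sigma\ge1$, then $\eta\le\sigma^2\eta\le e^{-2\pi^2}<2.7\cdot10^{-9}$, and $\sum_{j\ge1}j^2\eta^{j^2}\le1.001\,\eta$. Using $\Theta(0)\ge1$,
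$$0\le1-\frac{\Theta(\mu)}{\Theta(0)}\le1.001\,\eta\,\min\{4,\,4\pi^2\mu^2\}.$$
For $0\le t\le10^{-7}$ we have $-\log(1-t)\le1.001\,t$. Therefore
$$\frac{\sigma^2\lambda^2}2-K_u(\lambda)\le4.01\,\pi^2\eta\,\sigma^4\lambda^2\le2.2\cdot10^{-7}\cdot\frac{\sigma^2\lambda^2}2 .\qquad∎$$

*Proof of Theorem 3.* The error $T=\tilde\theta-\theta=\sum_ia_iu_i$ is symmetric about zero. By Lemma 6(a), it has step at most $h$.

For (a), Lemma 6(b) gives $K(\lambda)\le s^2\lambda^2/2$. Hence $r(zs)\ge z$ for $z\ge0$, and the left inequality in (3) gives the result.

For (b), let $\kappa=1-2\cdot10^{-7}$. Lemma 6(c) gives $K(\lambda)\ge\kappa^2s^2\lambda^2/2$, so $r(x)\le x/(\kappa s)$ for $x\ge0$. By symmetry and the right inequality in (3) at $x=d+h$,
$$\frac\alpha2\ge P(T>d)\ge\bar\Phi\Big(\frac{d+h}{\kappa s}\Big).$$
Thus $d+h\ge\kappa z_\alpha s$.

For (c), take a single measurement with coefficient 1, and let $z=(1-c)/\sigma$. As $\sigma\to\infty$,
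$$P(u\ge z\sigma+c)=P(u\ge1)=\frac12-\frac{1/2+o(1)}{\sqrt{2\pi}\,\sigma},\qquad\bar\Phi(z)=\frac12-\frac{1-c+o(1)}{\sqrt{2\pi}\,\sigma}.$$
If $c<1/2$, the first quantity is eventually the larger. ∎

## Appendix D. Coefficients of the Hierarchical GLS Estimator

The proof uses the classical analysis of variance decomposition, which Xiao et al. (2023) apply to noisy marginals.

*Proof of Theorem 4.* Identify vectors with functions on the cells of the contingency table, and let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on cells. For a set of attributes $U$, let $\mathcal H_U$ be the space of functions that depend only on the attributes in $U$ and average to zero over each of them. These spaces are mutually orthogonal, and the functions that depend only on a set of attributes $A$ form $\bigoplus_{U\subseteq A}\mathcal H_U$.

Let $p_j$ be the fraction of the levels of attribute $j$ that lie in $B_j$. The component of $\boldsymbol q$ in $\mathcal H_U$ is
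$$\boldsymbol q_U=\prod_{j\in U}(\mathbf 1_{B_j}-p_j)\prod_{j\notin U}p_j .$$

The coefficients that a linear estimator places on the marginal $A$ at vertex $v$ form a function $\boldsymbol a_{v,A}$ that depends only on the attributes in $A$. The estimator is unbiased exactly when, for every leaf $\ell$,
$$\sum_{v\text{ on the path from the root to }\ell}\ \sum_A\boldsymbol a_{v,A}=\mathbf 1\{\ell\in H\}\,\boldsymbol q . \tag{15}$$
Also, $s^2=\sum_{v,A}\omega_{v,A}\|\boldsymbol a_{v,A}\|^2$, where $\omega_{v,A}>0$ is the noise parameter multiplied by the number of cells in the marginal. By Aitken's theorem and strict convexity, the GLS coefficients are the unique minimizer of this expression subject to (15).

For each $U$, project the $\mathcal H_U$ component of every $\boldsymbol a_{v,A}$ onto the span of $\boldsymbol q_U$. This preserves (15) and does not increase $s^2$. By uniqueness,
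$$\boldsymbol a_{v,A}=\sum_{U\subseteq A}\gamma_{v,A,U}\,\boldsymbol q_U$$
for some scalars $\gamma_{v,A,U}$.

Fix $U$ with $\boldsymbol q_U\ne\boldsymbol 0$. At each vertex, order the measured marginals that contain $U$, and form the running sums of the $\gamma_{v,A,U}$ from the root downward. These sums start at $0$, and by (15) they end at $0$ or $1$ at each leaf.

Truncating every running sum to $[0,1]$ preserves these end values and does not increase the absolute value of any increment. It therefore preserves (15) and does not increase $s^2$. By uniqueness, the running sums already lie in $[0,1]$, so $|\gamma_{v,A,U}|\le1$.

It follows that, at every cell,
$$|\boldsymbol a_{v,A}|\le\sum_U|\boldsymbol q_U|=\prod_j\big(p_j+|\mathbf 1_{B_j}-p_j|\big).$$
The $j$th factor is $1$ at a level in $B_j$. At any other level it is $2p_j$, which is at most $1$ by Assumption (iv). Hence $h\le1$.

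Finally, $\theta$ is an integer. If $\theta<\lfloor\tilde\theta-z_\alpha s\rfloor$, then $\tilde\theta-\theta\ge z_\alpha s+1\ge z_\alpha s+h$. By Theorem 3(a), this event has probability at most $\alpha/2$. The same argument applies to the upper endpoint. ∎
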